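\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[square]{natbib}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\normp}[3]{\left\lVert#1\right\rVert_{#2,#3}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bpi}{{\bm{\pi}}}
\newcommand{\bpim}{{\bm{\pi}^{-i}}}
\newcommand{\bsig}{{\bm{\sigma}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A One-Step Proof of the Bellman Residual Bound\\ for General-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the guarantee behind Bellman residual minimization in discounted general-sum Markov Games (MGs). P\'erolat, Strub, Piot and Pietquin showed that the $\cL_p$-norms of two Bellman residuals per player bound what the players can gain by deviating from a joint strategy. We give a simpler, self-contained proof, with the same hypotheses and the same constant. In every state, the error of a value function is at most a convex combination of its rescaled residual and of its errors at the next states. Raising this one inequality to the power $p$ and averaging it settles both residuals. No best-response strategy is constructed, and neither Minkowski's nor H\"older's inequality is used.
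\end{abstract}

\section{Introduction}

In a Markov Game (MG), several players drive a common state through their joint actions, and each of them collects a separate reward. A joint strategy is a Nash equilibrium when nobody gains by deviating alone. When the game is known only through a batch of transitions, this gain is not observed, and a learner has to minimize a surrogate. \citet{perolat2017} proposed a sum of two Bellman residuals per player. Their main theorem bounds the $\cL_p$-norm of the gain in terms of this sum and of a concentrability coefficient.

Such bounds originate in Markov Decision Processes (MDPs), first in $\cL_\infty$-norm \citep{williams1993} and then in $\cL_p$-norm \citep{munos2007,piot2014}. The proof of \citet{perolat2017} follows the $\cL_p$ route. It expands the values of the current strategy and of a best response along their two Markov chains, subtracts the expansions, and estimates each term by a technique for which it refers to \citet{piot2014}. The telescoping argument of \citet{xie2020} for MDPs also subtracts two expansions, and it bounds the mean loss of a greedy policy. \citet{chen2019} instead propagate the error step by step along an auxiliary policy. They take a norm at every step and assume concentrability at every step, which is a stronger hypothesis than the one made here. In general-sum games, \citet{zhang2023} study a different surrogate, built from optimistic and pessimistic evaluations. For the theorem itself, the original proof is the simplest earlier one that we know.

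The contribution of this paper is a proof that works on a single Bellman step. It rests on two choices. The first is to let all the players steer towards the states where the error is largest, so that one argument covers both Bellman operators. The second is to take the $p$-th power before any summation over time, which leaves a linear inequality. The ingredients are classical. The starting inequality is the state-by-state form of the usual $\cL_\infty$ contraction argument. Treating averages and maxima alike, as non-expansions, comes from \citet{littman1996}, and our auxiliary strategy is a relative of the one of \citet{chen2019}. Pairing convexity with the balance equation of a distribution also underlies the contraction results for a fixed policy, under its stationary distribution \citep{tsitsiklis1997} or its discounted occupancy \citep{vanderlaan2025}. We claim only the way these ingredients are put together.

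The paper proceeds as follows. We first fix the notation and recall the notion of a weak $\epsilon$-Nash equilibrium. We then state the theorem and compare the two proofs. Finally, we carry the argument over to the $Q$-functions used with batch data. The complete proof of the theorem is in Appendix~\ref{app:proof}.

\section{Background}

An $N$-player MG has a finite state space $S$, finite non-empty action sets $A^i(s)$ and a discount factor $\gamma\in[0,1)$. When the joint action $\ba=(a^1,\dots,a^N)=(a^i,\ba^{-i})$ is played in state $s$, player $i$ earns $r^i(s,\ba)$ and the next state is drawn from $P(\cdot|s,\ba)$. A joint strategy $\bpi=(\pi^1,\dots,\pi^N)=(\pi^i,\bpim)$ draws the actions independently from distributions $\pi^i(\cdot|s)$. It induces the stochastic matrix $\cP_\bpi(s'|s)=E_{\ba\sim\bpi}[P(s'|s,\ba)]$.

Functions on $S$ are column vectors and $\cI$ is the identity matrix. Absolute values, powers and inequalities of vectors are understood state by state. For a distribution $\mu$ on $S$, we set $\normp{g}{\mu}{p}^p=\mu^\top\abs{g}^p$, and likewise for a distribution $\rho$ on the players. For $v\in\mathbb{R}^S$, let
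\[
\cT^i_\ba v\,(s)=r^i(s,\ba)+\gamma\sum_{s'\in S}P(s'|s,\ba)\,v(s').
\]

\paragraph{Value of the joint strategy:}
The expected discounted return $v^i_\bpi$ of player $i$ under $\bpi$ is the unique fixed point of the operator
\[
\cT^i_\bpi v\,(s)=E_{\ba\sim\bpi}\big[\cT^i_\ba v\,(s)\big].
\]

\paragraph{Value of the best response:}
The largest return $v^{*i}_\bpim$ that player $i$ can obtain against $\bpim$ is the unique fixed point of the operator
\[
\cT^{*i}_\bpim v\,(s)=\max_{a^i}E_{\ba^{-i}\sim\bpim}\big[\cT^i_{a^i,\ba^{-i}}v\,(s)\big].
\]
These two textbook fixed-point equations \citep{puterman1994} are all that we use about the values.

\paragraph{Concentrability:}
Let $\mu$ and $\nu$ be distributions on $S$. The discounted occupancy of a joint strategy $\bsig$ started from $\mu$ is
\[
d_\bsig^\top=(1-\gamma)\,\mu^\top(\cI-\gamma\cP_\bsig)^{-1}.
\]
It is nonnegative because $(\cI-\gamma\cP_\bsig)^{-1}=\sum_{t\geq0}\gamma^t\cP_\bsig^t$. The concentrability coefficient of \citet{perolat2017} is the supremum over $\bsig$ of the $\cL_\infty$-norm of the density of $d_\bsig$ with respect to $\nu$. In other words, $C_\infty(\mu,\nu)$ is the least constant such that
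\begin{equation}\label{eq:conc}
d_\bsig\leq C_\infty(\mu,\nu)\,\nu\qquad\text{for every joint strategy }\bsig.
\end{equation}
We take it to be finite, since the bound is otherwise void.

\section{Nash and Weak $\epsilon$-Nash Equilibrium}

The vector $v^{*i}_\bpim-v^i_\bpi$ records what player $i$ can gain by deviating, from each starting state. The joint strategy $\bpi$ is a Nash equilibrium when this vector vanishes for every $i$. The following relaxation, due to \citet{perolat2017}, asks for the gain to be small on average over states and players.

\begin{definition}
A joint strategy $\bpi$ is called a weak $\epsilon$-Nash equilibrium when
\[
\normp{\normp{v^{*i}_\bpim-v^i_\bpi}{\mu(s)}{p}}{\rho(i)}{p}
=\Big[\sum_{i=1}^N\rho(i)\normp{v^{*i}_\bpim-v^i_\bpi}{\mu}{p}^p\Big]^{\frac1p}\leq\epsilon .
\]
\end{definition}

\section{The Bellman Residual Bound in MGs}

Suppose that a learner holds a joint strategy $\bpi$ and one candidate value $v^i$ per player. If $v^i$ is fixed by both operators of player $i$, then $v^{*i}_\bpim=v^i=v^i_\bpi$. The theorem is the quantitative form of this remark.

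\begin{theorem}[{\citealp[Theorem 1]{perolat2017}}]\label{thm}
Let $p,p'$ be positive reals with $\frac1p+\frac1{p'}=1$. For every joint strategy $\bpi$ and all $v^1,\dots,v^N\in\mathbb{R}^S$,
\begin{multline*}
\normp{\normp{v^{*i}_\bpim-v^i_\bpi}{\mu(s)}{p}}{\rho(i)}{p}\\
\leq\frac{2^{\frac1{p'}}C_\infty(\mu,\nu)^{\frac1p}}{1-\gamma}
\left[\sum_{i=1}^N\rho(i)\left(\normp{\cT^{*i}_\bpim v^i-v^i}{\nu}{p}^p+\normp{\cT^i_\bpi v^i-v^i}{\nu}{p}^p\right)\right]^{\frac1p}.
\end{multline*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

Thus $\bpi$ is a weak $\epsilon$-Nash equilibrium, with $\epsilon$ equal to the right-hand side. \citet{perolat2017} interpret their result informally by the chain $v^{*i}_\bpim\simeq v^i\simeq v^i_\bpi$, although their proof bounds $v^{*i}_\bpim-v^i$ only from above. Our proof follows the chain literally. Lemma~\ref{lem} shows that each residual controls the distance from $v^i$ to the corresponding fixed point, and the theorem adds the two bounds.

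\paragraph{Comparison with the original proof:}
The original argument goes through the following steps:
\begin{enumerate}\itemsep0pt
\item choose a stationary best response $\pi^i_*$ that is optimal from all states at once;
\item express the errors of $v^i$ under $\bpi$ and under $(\pi^i_*,\bpim)$ through two resolvents $(\cI-\gamma\cP)^{-1}$;
\item replace the operator of $(\pi^i_*,\bpim)$ by $\cT^{*i}_\bpim$, which gives a one-sided bound;
\item use the sign of $v^{*i}_\bpim-v^i_\bpi$ and Minkowski's inequality to pass to norms;
\item bound each resolvent from $\cL_p(\nu)$ to $\cL_p(\mu)$, the step referred to \citet{piot2014};
\item merge the two terms by H\"older's inequality, and maximize the resulting coefficient.
\end{enumerate}
In our proof, one triangle inequality, which is the same for both operators, takes the place of steps 1--4. Steps 5 and 6 each become one line, by the convexity of $x\mapsto x^p$. The longer route does yield a by-product that ours omits, namely an intermediate bound involving only the occupancies of $\bpi$ and $(\pi^i_*,\bpim)$. Theorem~\ref{thm} does not retain that refinement.

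\paragraph{Tightness:}
The constant cannot be lowered, whatever $p$, $\gamma$ and the value $C\geq1$ of the coefficient. Take one player and two absorbing states. The first state offers two actions with rewards $+1$ and $-1$, and the second offers one action with reward $0$. Give the first state mass $1$ under $\mu$ and mass $1/C$ under $\nu$, so that $C_\infty(\mu,\nu)=C$. Let $\bpi$ choose the reward $-1$ and let $v^1=0$. The bracket in Theorem~\ref{thm} equals $2/C$, and both sides equal $2/(1-\gamma)$.

\section{The Batch Scenario}

With batch data, the residuals are usually formed on functions $Q(s,\ba)$, through the operators
\begin{align*}
\cB^i_\bpi Q\,(s,\ba)&=r^i(s,\ba)+\gamma\sum_{s'\in S}P(s'|s,\ba)\,E_{\bb\sim\bpi}\big[Q(s',\bb)\big],\\
\cB^{*i}_\bpim Q\,(s,\ba)&=r^i(s,\ba)+\gamma\sum_{s'\in S}P(s'|s,\ba)\,\max_{b^i}E_{\bb^{-i}\sim\bpim}\big[Q(s',b^i,\bb^{-i})\big].
\end{align*}
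\citet{perolat2017} remark that their theorem extends to these operators and their fixed points. Here $\mu$ and $\nu$ are distributions on pairs $(s,\ba)$, and $C_\infty(\mu,\nu)$ is defined from the matrices $\cP_\bsig(s',\bb|s,\ba)=P(s'|s,\ba)\,\bsig(\bb|s')$.

In our proof, only the choice of the auxiliary strategy changes. Let $\cB$ be either operator, let $U$ be its fixed point, and put $e=\abs{U-Q}$. In each state $s'$, let $\bsig$ play a joint action $\bb$ that maximizes $e(s',\bb)$. Then
\[
\abs{\cB U-\cB Q}(s,\ba)\leq\gamma\sum_{s'\in S}P(s'|s,\ba)\max_{\bb}e(s',\bb)=\gamma\,\cP_\bsig e\,(s,\ba).
\]
This gives inequality~\eqref{eq:step} of Appendix~\ref{app:proof} with $\delta=\abs{\cB Q-Q}/(1-\gamma)$, and every line after it applies unchanged.

\section{Conclusion}

We have reproved the Bellman residual bound for general-sum MGs, with its optimal constant, from a single state-by-state inequality and convexity. The proof uses only that the Bellman operators combine joint actions in a non-expansive way. Lemma~\ref{lem} therefore holds as well when the maximum is replaced by a log-sum-exp or by the value of a zero-sum matrix game. Like the original theorem, it concerns the true residuals. Estimating them from a finite batch under stochastic dynamics is a separate problem.

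\appendix
\section{Proof of Theorem~\ref{thm}}\label{app:proof}

The hypothesis forces $p>1$, so $x\mapsto x^p$ is increasing and convex on $[0,\infty)$. We begin with a lemma that covers both residuals.

\begin{lemma}\label{lem}
Let $\cT$ be either $\cT^i_\bpi$ or $\cT^{*i}_\bpim$, and let $u$ be its fixed point. For every $v\in\mathbb{R}^S$,
\[
\normp{u-v}{\mu}{p}^p\leq\frac{C_\infty(\mu,\nu)}{(1-\gamma)^p}\,\normp{\cT v-v}{\nu}{p}^p .
\]
\end{lemma}

\begin{proof}
Put $e=\abs{u-v}$ and $\delta=\abs{\cT v-v}/(1-\gamma)$. Let $\bsig$ be a deterministic joint strategy that plays, in each state $s$, a joint action maximizing $\sum_{s'}P(s'|s,\ba)\,e(s')$. The rewards cancel, so $\abs{\cT^i_\ba u\,(s)-\cT^i_\ba v\,(s)}\leq\gamma\,\cP_\bsig e\,(s)$ for every $\ba$. If two finite families of numbers differ termwise by at most $c$, then so do their averages and their maxima. Hence $\abs{\cT u-\cT v}\leq\gamma\cP_\bsig e$. Since $u-v=(\cT v-v)+(\cT u-\cT v)$, we get
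\begin{equation}\label{eq:step}
e\leq(1-\gamma)\,\delta+\gamma\,\cP_\bsig e .
\end{equation}
In each state $s$, the right-hand side is a convex combination of $\delta(s)$ and of the numbers $e(s')$. Therefore $e^p\leq(1-\gamma)\,\delta^p+\gamma\,\cP_\bsig(e^p)$, that is,
\[
(\cI-\gamma\cP_\bsig)\,e^p\leq(1-\gamma)\,\delta^p .
\]
Multiply on the left by the nonnegative row vector $\mu^\top(\cI-\gamma\cP_\bsig)^{-1}$ and use~\eqref{eq:conc}:
\[
\mu^\top e^p\leq d_\bsig^\top\delta^p\leq C_\infty(\mu,\nu)\,\nu^\top\delta^p .\qedhere
\]
\end{proof}

To obtain Theorem~\ref{thm}, apply the convexity inequality $\abs{x-y}^p\leq2^{p-1}(\abs{x}^p+\abs{y}^p)$ in each state, and then Lemma~\ref{lem} to each term:
\begin{align*}
\normp{v^{*i}_\bpim-v^i_\bpi}{\mu}{p}^p
&\leq2^{p-1}\left(\normp{v^{*i}_\bpim-v^i}{\mu}{p}^p+\normp{v^i_\bpi-v^i}{\mu}{p}^p\right)\\
&\leq\frac{2^{p-1}C_\infty(\mu,\nu)}{(1-\gamma)^p}\left(\normp{\cT^{*i}_\bpim v^i-v^i}{\nu}{p}^p+\normp{\cT^i_\bpi v^i-v^i}{\nu}{p}^p\right).
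\end{align*}
Sum over $i$ with weights $\rho(i)$ and take the $p$-th root. As $\frac{p-1}{p}=\frac1{p'}$, this is the stated bound. \qed

\end{document}
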